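# EXISTENCE AND NONEXISTENCE OF CLOSED-FORM DIFFERENTIABLE EXACT PENALTY FUNCTIONS FOR DEGENERATE SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical continuously differentiable exact penalty functions are explicit formulas in the derivatives of the data at the current point, and they require nondegeneracy. We determine when a formula of this kind can cover all $C^\infty$ second-order cone programs of a given size that satisfy Robinson's constraint qualification and have a nonempty compact solution set. The formula may use any finite number of linear systems, cone projections, radicals, exponentials, logarithms, and sign tests. With at least four variables, such a formula exists if and only if at most one of the cones is nonpolyhedral. With $\nu\ge3$ nonpolyhedral cones and at least $2\nu+1$ variables, none exists even if real roots of polynomials of degree less than $2^\nu$ are allowed. For nonlinear programs under the Mangasarian–Fromovitz condition a formula exists, but it cannot consist of a bounded number of rounds of polynomial-size rational operations and sign tests.

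**Key words.** nonlinear second-order cone program, exact penalty function, nondegeneracy, Robinson's constraint qualification, elementary function

**AMS subject classifications.** 90C30, 90C60, 14P10

## 1. Introduction

The subject of this paper is the *nonlinear second-order cone program*

$$\text{(SOCP)}\qquad \min\ f(x)\quad\text{subject to}\quad g(x)\in\mathcal K .$$

Here $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^m$ are at least of class $C^2$, and $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_r}$, with

$$\mathcal K^{\ell}\doteq\{(u_0,\bar u)\in\mathbb R\times\mathbb R^{\ell-1}: u_0\ge\|\bar u\|\}.$$

Blocks of dimension one or two are polyhedral. We write $\nu$ for the number of blocks with $m_i\ge3$, so nonlinear programming is the case $\nu=0$.

An exact penalty function replaces (SOCP) by a single unconstrained problem. Zangwill's nondifferentiable function [24] does so whenever the constraints admit an error bound, and hence under Robinson's constraint qualification [5, 6]. The differentiable functions of Fletcher [13], Glad and Polak [16], and Di Pillo and Grippo [7] need more, namely linear independence of the active gradients. Fukuda, Silva, and Fukushima [15] carried that construction over to (SOCP). Their function is evaluated by one linear least squares problem and one projection onto $\mathcal K$. It is exact under *nondegeneracy*, the conic form of linear independence.

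Later work has treated semidefinite constraints [17], global exactness [8], and implementation [12], still assuming nondegeneracy at least at the solutions. Xiao, Tang, Wang, and Toh [23] use a condition of constant rank type, but they keep the convex set as an explicit constraint. It is natural to ask whether the gap between the two theories is real. Could a better formula be differentiable and yet exact under Robinson's condition alone?

We answer this question for formulas that read finitely many derivatives of $f$ and $g$ at the current point. The formula is required to work for all $C^\infty$ problems with given $n$ and $\mathcal K$ that satisfy Robinson's condition and have a nonempty compact solution set.

- For $n\ge4$, an elementary formula exists if and only if $\nu\le1$. In particular, there is none, of any length, for two three-dimensional cones and four variables.
- If $\nu\ge3$ and $n\ge2\nu+1$, a formula must extract roots of polynomials of degree at least $2^\nu$. Thus spectral decompositions of matrices of polynomial order do not suffice. Degree $2^{O(n+m)}$ is always enough.
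- For nonlinear programming, formulas with a bounded number of rounds of polynomial-size rational operations and sign tests fail once $n$ and $m$ are large. The constructions of [7, 13, 16] are of this type.

The negative results use only continuous differentiability near the solution set and the recovery of global solutions. The threshold for the penalty parameter may depend on the problem in any way. The positive results also cover stationary points and local minimizers near the feasible set, and need only $C^2$ data and an error bound. The formulas they produce are very long, so they are existence results rather than numerical methods.

It is known that solutions of conic problems can have high algebraic degree and need not be expressible by radicals [2, 21]. This alone says nothing about penalty functions, which are not supposed to solve the problem. Indeed, Zangwill's function is elementary. Our main step is to show that continuous differentiability changes this: the optimal value of a linear conic program is a limit of quotients formed from three values of the penalty formula. We combine this with the Liouville–Ritt theory of elementary functions [18], expansions of the kind studied in [9], and a breakpoint count in the spirit of Mulmuley [20]. The positive results smooth a variant of Fletcher's subproblem-based function [14] along a stratification. For related approximation theorems, without the closed-form requirement, see [22].

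We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $Jg$ for the Jacobian of $g$, and $L(x,\lambda)\doteq f(x)-\langle\lambda,g(x)\rangle$ for the Lagrangian. The feasible set is $X$, and the set of global solutions is $\mathcal G$.

Section 2 defines formulas and gives two of their properties. Section 3 recovers optimal values from a penalty formula, and section 4 deduces the nonexistence results. Sections 5 and 6 contain the construction and its exactness.

## 2. Preliminaries

We first make the notion of a closed form precise.

DEFINITION 2.1. *Let $N\ge4$. A* formula of degree $N$ *is a finite program without loops, with real inputs and finitely many real constants, whose instructions are:*

(a) *an arithmetic operation, or a branching on the sign of a computed number;*

(b) *the $i$th smallest real root of a nonzero polynomial of degree at most $N$ with computed coefficients;*

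(c) *$\exp$ or $\log$, or else $\sin$ or $\arctan$ with argument in $[-1,1]$.*

*An undefined operation returns $0$. A formula is* algebraic *if it does not use* (c), *and* elementary *if $N=4$.*

Equations of degree at most four are solvable by radicals, which explains the last term. In fixed dimensions, linear systems, pseudoinverses, real powers, and projections onto $\mathcal K$ are elementary. So are linear and convex quadratic programs, by enumeration of active sets. Degree $N$ allows spectral decompositions of symmetric matrices of order $N$.

Let $\mathcal R(n,\mathcal K)$ be the class of problems (SOCP) with $C^\infty$ data and nonempty compact $\mathcal G$ that satisfy *Robinson's constraint qualification*: for every $x\in X$ there is $d$ with $g(x)+Jg(x)d\in\operatorname{int}\mathcal K$.

DEFINITION 2.2. *A* penalty formula *is a formula $\Phi$ whose inputs are $c>0$, $x\in\mathbb R^n$, and the values and derivatives of $f$ and $g$ at $x$ up to a fixed order. Its output is denoted by $w_c(x)$. It is* weakly exact *on a class if, for each problem in the class and every sufficiently large $c$, there is an open set $B\supset\mathcal G$ on which $w_c$ is continuously differentiable and $\operatorname{argmin}_Bw_c=\mathcal G$.*

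The function of [15] is elementary. The arguments of [15, section 4], applied on a ball, show that it is weakly exact on the nondegenerate problems in $\mathcal R(n,\mathcal K)$.

Every formula is *definable* in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [10]. We use the following consequences. Sets and functions described from definable ones by first-order conditions are definable. An infinite definable subset of $\mathbb R$ contains an interval. A definable function of one variable has one-sided limits in $[-\infty,\infty]$. Outside a finite set it is analytic, and is either locally constant or has nonzero derivative. Finally, the definable germs at $0^+$ form an ordered field.

A subfield of $\mathbb R$ is *$N$-closed* if it is closed under the operations of Definition 2.1. The next lemma is in the tradition of [9]. We include a proof because we need to control the coefficients.

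LEMMA 2.3. *Let $\mathbb F$ be $N$-closed, and let $T$ be a formula of degree $N$ in one variable with constants in $\mathbb F$. If $\lim_{t\downarrow0}T(t)$ is finite, then it belongs to $\mathbb F$.*

*Proof.* Call a multiplicative group $\mathfrak M$ of positive definable germs at $0^+$ a *scale* if it is closed under rational powers and each element other than $1$ tends to $0$ or to $\infty$. Let $\mathcal F(\mathfrak M)$ consist of the germs

$$\mathfrak m\,P(\mathfrak m_1,\dots,\mathfrak m_s),\qquad \mathfrak m,\mathfrak m_i\in\mathfrak M,\quad \mathfrak m_i\to0,$$

where $P$ is a convergent power series with coefficients in $\mathbb F$. This is a ring, because the quotient of two elements of $\mathfrak M$, taken in a suitable order, equals $1$ or tends to $0$.

Every nonzero element has a representation with $P(0)\ne0$. To see this, recall Perron's lemma: finitely many positive elements of an ordered abelian group are nonnegative integer combinations of rationally independent positive elements [19, Lemma 4.2]. So we may assume that the $\mathfrak m_i$ are multiplicatively independent. Each new coefficient is a finite sum of old ones and stays in $\mathbb F$. By Dickson's lemma, $P$ is a finite sum of distinct monomials, each multiplied by a convergent series with nonzero constant term. One of these monomials dominates the others as a germ, and we factor it out.

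Hence $\mathcal F(\mathfrak M)$ is a field. Its bounded elements have the form $P(\mathfrak m_1,\dots,\mathfrak m_s)$, and their limits lie in $\mathbb F$. They form a valuation ring with residue field $\mathbb F$ and divisible value group $\mathfrak M$. This ring is Henselian by the analytic implicit function theorem.

We now show, instruction by instruction, that all results of $T$ lie in $\mathcal F=\mathcal F(\mathfrak M)$ for some scale with $\log\mathfrak M\subset\mathcal F$. Start with the scale generated by $1/t,\log(1/t),\log\log(1/t),\dots$. Sign tests have constant outcomes for small $t$. Taylor expansion at $P(0)$ shows that $\mathcal F$ is closed under $\log$, under the restricted $\sin$ and $\arctan$, and under $\exp$ of bounded elements.

Let $u\in\mathcal F$. If $u-\log\mathfrak m$ is bounded for some $\mathfrak m\in\mathfrak M$, then $e^u\in\mathcal F$. Otherwise $\{\mathfrak m e^{su}:\mathfrak m\in\mathfrak M,\ s\in\mathbb Q\}$ is a scale that contains $e^u$ and has its logarithms in $\mathcal F$, and we pass to it.

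Finally, let $\theta$ be a root as in (b). For a Henselian field of residue characteristic zero, the degree of a finite extension is the ramification index times the residue degree [11]. For $\mathcal F(\theta)/\mathcal F$, the first factor is $1$ by divisibility. The residue field is a real extension of $\mathbb F$ of degree at most $N$, so it equals $\mathbb F$. Thus $\theta\in\mathcal F$. ∎

The second lemma is a form of the Liouville–Ritt obstruction [18]. We denote the alternating and symmetric groups by $\mathfrak A_d$ and $\mathfrak S_d$.

LEMMA 2.4. *Let $C\subset\mathbb R$ be finite, and let $\sigma$ be a semialgebraic function on an open interval. Suppose that, for each $a$, the number $\sigma(a)$ lies in the smallest $N$-closed field containing $C\cup\{a\}$. Then the germ of $\sigma$ at some point lies in a differential field $F\supset\mathbb C(a)$ with the following property: every polynomial over $\mathbb C(a)$ of degree $d>N$ whose Galois group contains $\mathfrak A_d$ is irreducible over $F$.*

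*Proof.* There are countably many formulas of degree $N$ with constants in $C\cup\mathbb Q$. One of them agrees with $\sigma$ on an infinite set, and hence on an interval. On a subinterval it follows a single path, and all its intermediate results are analytic. Adjoining these results, with $e^{iu}$ in place of $\sin u$, gives a tower of differential fields of meromorphic germs

$$\mathbb C(a)=F_0\subset\cdots\subset F_s=F,\qquad F_{j+1}=F_j(\theta).$$

At each step, $\theta'\in F_j$, or $\theta'/\theta\in F_j$, or $\theta$ has degree at most $N$ over $F_j$.

Suppose that $\theta$ is algebraic of degree $k$. In the first case $\theta-\operatorname{Tr}(\theta)/k$ is constant, so $\theta\in F_j$. In the second case $\theta^k/\operatorname{Norm}(\theta)$ is constant, so the extension is cyclic. Therefore each step is purely transcendental, cyclic, or of degree at most $N$. Accordingly, the Galois group of the polynomial is unchanged, is replaced by a normal subgroup with cyclic quotient, or is replaced by a subgroup of index at most $N$.

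Since $d\ge5$, the group $\mathfrak A_d$ is simple and nonabelian and has no proper subgroup of index less than $d$. So the Galois group over $F$ still contains $\mathfrak A_d$ and is transitive. ∎

## 3. Recovery of optimal values

For $A\in\mathbb R^{m\times\ell}$, $b\in\mathbb R^m$, and $q\in\mathbb R^\ell$, consider the linear conic program

$$\sigma(A,b,q)\doteq\min\{\langle q,z\rangle: Az-b\in\mathcal K\}.\tag{3.1}$$

We call $(A,b,q)$ *admissible* if

(i) $Ad\in\operatorname{int}\mathcal K$ for some $d$;

(ii) $\langle q,z\rangle>0$ whenever $z\ne0$ and $Az\in\mathcal K$;

(iii) $\sigma(A,b,q)>0$.

By (i) the program is feasible. By (ii) its solution set is nonempty and compact.

Let $\ell<n$, and write $x=(z,y,x')\in\mathbb R^\ell\times\mathbb R\times\mathbb R^{n-\ell-1}$. Given a penalty formula and a triple, let $E_c(z,y,\beta,\varepsilon)$ be the output of the formula at the point $(z,y,0)$ for the data

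$$f(x)=\beta+\langle q,z\rangle+\|x'\|^2,\qquad g(x)=Az-\varepsilon b.\tag{3.2}$$

THEOREM 3.1. *Let $\Phi$ be weakly exact on $\mathcal R(n,\mathcal K)$, and consider finitely many admissible triples with $\ell<n$. Then there are a positive integer $c$ and a rational number $\gamma$ such that each triple satisfies*

$$\sigma(A,b,q)=\lim_{t\downarrow0}\frac{E_c(0,t,\gamma,e^{-1/t})-E_c(0,0,\gamma,0)}{E_c(0,0,\gamma+e^{-1/t},0)-E_c(0,0,\gamma,0)}.\tag{3.3}$$

*Proof.* Put $\varepsilon(t)\doteq e^{-1/t}$, $t_k\doteq2^{-k}$, and $\varepsilon_k\doteq\varepsilon(t_k)$. Take a $C^\infty$ function $\psi\ge0$ that is supported in $(3/4,3/2)$ and equals $1$ near $1$. Then

$$\eta(y)\doteq\sum_{k\ge1}\varepsilon_k\,\psi(y/t_k)$$

is $C^\infty$, vanishes with all its derivatives at $0$, and equals $\varepsilon_k$ near $t_k$. Let $\omega\ge0$ be a $C^\infty$ function with zero set $[-1,1]$.

For each triple, with value $\sigma$ and a solution $z^*$, and for $\gamma\in\mathbb R$ and $s\in\{0,1\}$, consider

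$$(P_{\gamma,s})\qquad\begin{array}{ll}\min&\gamma+\langle q,z\rangle-s\sigma\eta(y)+\omega(y)+\|x'\|^2\\ \text{subject to}&Az-\eta(y)b\in\mathcal K.\end{array}$$

For fixed $y$, the least feasible value of $\langle q,z\rangle$ is $\sigma\eta(y)$. Hence both problems have optimal value $\gamma$, attained at the origin, and their solution sets are compact. By (i), they belong to $\mathcal R(n,\mathcal K)$. The points

$$x^k\doteq(\varepsilon_kz^*,t_k,0)\to0$$

solve $(P_{\gamma,1})$. By (iii), they do not solve $(P_{\gamma,0})$.

Since $\mathbb R$ is uncountable, there are an integer $c$ and an infinite set $\Gamma$ such that $c$ exceeds the thresholds of Definition 2.2 for all these problems whenever $\gamma\in\Gamma$. Fix one triple, and introduce the definable functions

$$E_0(\gamma)\doteq E_c(0,0,\gamma,0),\qquad H(\gamma,t)\doteq E_c(\varepsilon(t)z^*,t,\gamma,\varepsilon(t)).$$

At the origin, the data of $(P_{\gamma,s})$ have the same derivatives as (3.2) with $(\beta,\varepsilon)=(\gamma,0)$. Near $y=t_k$, they coincide with (3.2) for $(\beta,\varepsilon)=(\gamma-s\sigma\varepsilon_k,\varepsilon_k)$.

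We first use $(P_{\gamma,1})$ with $\gamma\in\Gamma$. There $w_c(x^k)=w_c(0)$, so

$$H(\gamma-\sigma\varepsilon(t),t)=E_0(\gamma)\tag{3.4}$$

holds for all $t=t_k$. By o-minimality, it holds for all small $t>0$. For arbitrary $\gamma\in\mathbb R$, let $\bar t(\gamma)$ be the largest number in $[0,1]$ such that (3.4) holds on $(0,\bar t(\gamma))$. This function is definable, hence continuous outside a finite set, and it is positive on $\Gamma$.

After deleting finitely many points of $\Gamma$, we may therefore assume that $\bar t$ is bounded away from zero near each $\gamma\in\Gamma$. We can then replace $\gamma$ by $\gamma+\sigma\varepsilon(t)$ in (3.4), which gives

$$H(\gamma,t)=E_0(\gamma+\sigma\varepsilon(t))\quad\text{for }\gamma\in\Gamma\text{ and small }t>0.\tag{3.5}$$

We next use $(P_{\gamma,0})$. For large $k$, (3.5) and weak exactness yield

$$E_0(\gamma+\sigma\varepsilon_k)=w_c(x^k)>w_c(0)=E_0(\gamma).$$

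So $E_0$ is not constant near $\gamma$. After deleting finitely many more points, $E_0'(\gamma)$ exists and is nonzero for all $\gamma\in\Gamma$.

The gradient $\nabla w_c$ is continuous near the origin and vanishes there. The points $x^k$ and $(0,t_k,0)$ tend to the origin and are at distance $\varepsilon_k\|z^*\|$ from each other. By the mean value theorem,

$$E_c(0,t_k,\gamma,\varepsilon_k)=w_c(x^k)+o(\varepsilon_k)=E_0(\gamma)+\sigma E_0'(\gamma)\varepsilon_k+o(\varepsilon_k).$$

This proves (3.3) along $\{t_k\}$, and hence as $t\downarrow0$, because the quotient is definable.

For each triple we deleted only finitely many points of $\Gamma$. Thus the set of $\gamma$ for which (3.3) holds for all the triples is infinite. It is also definable, so it contains a rational number. ∎

Neither $\sigma$ nor $z^*$ occurs on the right-hand side of (3.3). Lemma 2.3 therefore gives the following result.

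COROLLARY 3.2. *Let $\Phi$ have degree $N$ and be weakly exact on $\mathcal R(n,\mathcal K)$. For an admissible triple with $\ell<n$, the value $\sigma(A,b,q)$ lies in every $N$-closed field that contains the constants of $\Phi$ and the entries of $A$, $b$, and $q$.*

It is convenient to describe triples through their dual feasible sets.

LEMMA 3.3. *Let $\mathcal A=\{\lambda:A^\top\lambda=q\}$, with $A$ injective. Suppose that $\Lambda\doteq\mathcal A\cap\mathcal K$ is bounded and meets $\operatorname{int}\mathcal K$. Then* (i) *and* (ii) *hold, every affine function on $\mathcal A$ has the form $\langle b,\cdot\rangle$, and $\sigma(A,b,q)=\max_{\lambda\in\Lambda}\langle b,\lambda\rangle$.*

*Proof.* Boundedness gives $\ker A^\top\cap\mathcal K=\{0\}$, and (i) follows by separation and self-duality. For $\lambda^0\in\Lambda\cap\operatorname{int}\mathcal K$, the identity $\langle q,z\rangle=\langle\lambda^0,Az\rangle$ gives (ii). Moreover $0\notin\mathcal A$, since otherwise $\Lambda$ would be a nonzero cone. This proves the statement on affine functions. The last statement is conic duality under (i). ∎

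## 4. Nonexistence results

Suppose that a linear map $\iota$ satisfies $\iota^{-1}(\mathcal K)=\mathcal K'$ and $\iota(\operatorname{int}\mathcal K')\subset\operatorname{int}\mathcal K$. If $(A,b,q)$ is admissible for $\mathcal K'$, then $(\iota A,\iota b,q)$ is admissible for $\mathcal K$ and has the same value. In this way we can enlarge a block by appending zeros. We can also add a block $(u_{10},0,\dots,0)$, where $u_{10}$ is the first coordinate of the first block. It thus suffices to construct triples for the smallest cones.

We use the notation

$$[\alpha,\beta,\xi]\doteq(\alpha+\beta,\alpha-\beta,2\xi).$$

This vector is in $\mathcal K^3$ if and only if $\alpha,\beta\ge0$ and $\alpha\beta\ge\xi^2$.

THEOREM 4.1. *If $\nu\ge2$ and $n\ge4$, no elementary penalty formula is weakly exact on $\mathcal R(n,\mathcal K)$.*

*Proof.* Let $\mathcal A\subset\mathbb R^6$ consist of the vectors

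$$\big([1-y_1,\,y_2,\,y_1],\ [1-2y_1,\,y_1-y_2,\,y_3]\big),\qquad y\in\mathbb R^3.$$

Its codimension is $\ell=3$. Its intersection with $\mathcal K^3\times\mathcal K^3$ is given by

$$0\le y_2\le y_1\le\tfrac12,\qquad(1-y_1)y_2\ge y_1^2,\qquad y_3^2\le(1-2y_1)(y_1-y_2).$$

This set is bounded, and $y=(1/4,1/8,0)$ gives an interior point of the cone.

For $a>0$, we maximize $y_3-a(y_1+y_2)$. Write $y_1=u^2/(1+u^2)$ with $0\le u\le1$. For fixed $y_1$ the best $y_2$ is the smallest one, $y_2=u^4/(1+u^2)$. Hence the maximum is

$$\sigma(a)=\max_{0\le u\le1}\left\{\frac{u(1-u^2)}{1+u^2}-au^2\right\}>0.$$

Lemma 3.3 gives an admissible triple with this value and with entries in $\mathbb Q(a)$. The maximizer $u(a)$ is interior, so it is a positive root of

$$P(u)\doteq2au(1+u^2)^2+u^4+4u^2-1.$$

Since $P'>0$ on $(0,\infty)$, this root is unique and analytic in $a$. Consequently $\sigma'(a)=-u(a)^2$. The equation $P(u)=0$ expresses $u$ rationally in terms of $a$ and $u^2$. Hence every differential field containing $\mathbb C(a)$ and $\sigma$ contains a root of $P$.

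The quintic $P$ is irreducible over $\mathbb C(a)$, because it has degree one in $a$, with coprime coefficients. For small $a>0$ it has exactly two nonreal roots. Indeed, $u^4+4u^2-1$ has two simple real roots and two nonreal roots, and the fifth root of $P$ must then be real.

Taking $a$ small and transcendental, we see that complex conjugation is a transposition in the Galois group over $\mathbb Q(a)$. A transitive group of degree five with a transposition is $\mathfrak S_5$. The Galois group over $\mathbb C(a)$ is a transitive normal subgroup of it, and so contains $\mathfrak A_5$.

If an elementary formula were weakly exact, Corollary 3.2 and Lemma 2.4 would give a field over which $P$ is irreducible and has a root. This is impossible. ∎

THEOREM 4.2. *If $\nu\ge3$ and $n\ge2\nu+1$, every penalty formula that is weakly exact on $\mathcal R(n,\mathcal K)$ has degree $N\ge2^\nu$.*

*Proof.* For $a>0$, let $\mathcal A\subset\mathbb R^{3\nu}$ consist of the vectors with blocks $[y_i,1,y_{i-1}]$, $i=1,\dots,\nu$. Here $y_0,\dots,y_{\nu-1}$ are free and $y_\nu\doteq a-y_0$. The codimension is $\ell=2\nu$, and membership in $(\mathcal K^3)^\nu$ means that $y_i\ge y_{i-1}^2$ for all $i$.

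With $d\doteq2^\nu$, these inequalities imply $y_0^d+y_0\le a$. This bounds $y_0$, and then $y_\nu,\dots,y_1$. The inequalities are strict when $y_0=0$ and $y_1=\cdots=y_{\nu-1}$ is small and positive. The maximum $\sigma(a)$ of $y_0$ is the positive root of

$$P(u)\doteq u^d+u-a.$$

Again Lemma 3.3 gives an admissible triple with entries in $\mathbb Q(a)$.

The critical points of $u^d+u$ are simple, and the critical values $(1-1/d)u$ at these points are distinct. So the monodromy group of $P$, which is its Galois group over $\mathbb C(a)$, is transitive and generated by transpositions. It therefore equals $\mathfrak S_d$. If $N<d$, Corollary 3.2 and Lemma 2.4 lead to the same contradiction as before. ∎

Theorem 3.1 uses only that $\mathcal K$ is a closed convex cone, and $\mathcal K^3$ is isomorphic to the cone of positive semidefinite matrices of order two. By block diagonal embedding, Theorems 4.1 and 4.2 also hold for a semidefinite constraint of order $k$, with $\nu=\lfloor k/2\rfloor$.

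For $\mathcal K=\mathbb R^m_+$, Robinson's condition is the Mangasarian–Fromovitz condition, and the obstruction is quantitative. A formula is *rational of depth $D$ and width $S\ge2$* if it works in $D$ rounds, each producing at most $S$ numbers. Each number is the sign of a polynomial, or the quotient of two polynomials, of degree at most $S$ in the inputs and the results of earlier rounds. By Cramer's rule, a nonsingular linear system of order $S$ takes one round.

THEOREM 4.3. *Let $k\doteq\min\{n-1,\lfloor m/2\rfloor\}\ge2$. If a rational penalty formula of depth $D$ and width $S$ is weakly exact on $\mathcal R(n,\mathbb R^m_+)$, then*

$$3D^2\log_2S>k-2.$$

*Proof.* There is a $k$-dimensional polytope with $2k$ facets that projects onto a polygon with $2^k$ vertices, namely Goldfarb's cube [1]. Its slack vectors form a set $\Lambda\subset\mathbb R^{2k}_+$ as in Lemma 3.3, with $\ell=k$. Translate the polygon so that the origin is in its interior.

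After a reflection if necessary, the support function of the polygon in the direction $(a,1)$ has at least $2^{k-1}$ affine pieces. We obtain admissible triples $(A,b(a),q)$, with $b(a)$ affine in $a$, whose value $\sigma(a)$ has that many pieces. Form $2^{k-2}$ disjoint open intervals, each made of two adjacent pieces. Choose $S^{3D}+2$ sample points inside each piece, and apply Theorem 3.1 to the corresponding triples.

Fix a small $t$. Only the first term of the numerator in (3.3) depends on $a$, and its inputs are affine in $a$. We claim that, after round $i$, the line is cut into intervals on which all computed numbers are rational in $a$, with numerators and a common denominator of degree at most $S^{3i}$.

Indeed, the next round multiplies this degree bound by at most $S^2+1\le S^3$. It cuts each interval at no more than $S^{3i+2}$ zeros of denominators or tested polynomials. The final number of intervals is thus at most $S^{3D(D+1)/2}\le S^{3D^2}$.

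Suppose that $S^{3D^2}\le2^{k-2}$. Then one of our pairs of pieces contains no cut, and we may take the same pair along a sequence $t\downarrow0$. On this pair the quotient in (3.3) is $P_t(a)/Q_t(a)$, with degrees at most $S^{3D}$. After normalization and passage to a subsequence, $(P_t,Q_t)\to(P,Q)\ne(0,0)$.

By (3.3), $P=\sigma Q$ at the sample points. If $\sigma_1\ne\sigma_2$ are the two affine pieces, the number of sample points forces $P=\sigma_1Q$ and $P=\sigma_2Q$ identically. Thus $P=Q=0$, a contradiction. ∎

## 5. Construction of an exact penalty function

We turn to the positive results. Let $e\in\mathbb R^m$ have the blocks $(1,0,\dots,0)$, and define

$$\Delta\doteq\{\mu\in\mathcal K:\langle e,\mu\rangle\le1\},\qquad\alpha(u)\doteq\max_{\mu\in\Delta}\langle-\mu,u\rangle=\min\{s\ge0:u+se\in\mathcal K\}.$$

The variable $\xi=(c,q,u,J)$, with $c>0$, will stand for $(c,\nabla f(x),g(x),Jg(x))$. Put

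$$\mathcal L(\xi;d,\tau,\mu)\doteq\langle q,d\rangle-c\langle\mu,u+Jd\rangle+\frac{c^2}2\tau^2,\qquad V(\xi)\doteq\min_{\|d\|_1\le\tau}\ \max_{\mu\in\Delta}\mathcal L(\xi;d,\tau,\mu),$$

where the minimum is over $(d,\tau)$. Saddle points exist and form a product of two convex sets. Minimizing in $(d,\tau)$ shows that each of them satisfies

$$c^2\tau=\|q-cJ^\top\mu\|_\infty,\qquad V(\xi)=-c\langle\mu,u\rangle-\frac{c^2}2\tau^2.\tag{5.1}$$

In particular, $\tau=\tau(\xi)$ is the same for all saddle points. The saddle point mapping is locally bounded and has a closed graph. So $\tau$ is continuous, $V$ is locally Lipschitz, and $U\doteq\{\xi:\tau(\xi)>0\}$ is open. All these objects are semialgebraic.

LEMMA 5.1. *A saddle point can be computed from $\xi$ by an algebraic formula of degree $N$, where $N=4$ if $\nu\le1$, and $N=2^{O(n+m)}$ in general.*

*Proof.* The saddle points come from the solutions of the two convex programs

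$$\min\Big\{\langle q,d\rangle+cs+\tfrac{c^2}2\tau^2:\ \|d\|_1\le\tau,\ s\ge0,\ u+Jd+se\in\mathcal K\Big\},$$

$$\min\Big\{c\langle\mu,u\rangle+\tfrac{c^2}2\tau^2:\ \mu\in\Delta,\ \|q-cJ^\top\mu\|_\infty\le c^2\tau\Big\}.$$

Feasibility and a zero duality gap amount to inequalities of degree at most two in $n+m+2$ variables. A point of a nonempty set of this kind can be computed, with a bounded number of arithmetic operations and sign tests, as a rational function of one real root of a polynomial of degree $2^{O(n+m)}$ [3, Chapters 12 and 13]. This proves the general statement.

Let $\nu\le1$, and take either program. Add bounds on the variables, computed from $\xi$, that all solutions satisfy. Introduce the linear part of the objective as a new variable $p$. The feasible set is then a polytope intersected with one quadratic inequality $Q\ge0$.

If all variables but one are fixed, the remaining one ranges over a compact interval in the polytope. The maximum of $Q$ on this interval is attained at an endpoint or at the vertex of a parabola. Each of these candidates is one of finitely many affine functions of the fixed variables. Substituting them expresses the projection of the feasible set as a finite union of sets of the same type. We repeat this until only $(p,\tau)$ remains. The substitutions also recover the eliminated variables.

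The projection onto the $(p,\tau)$-plane is convex, so $p+c^2\tau^2/2$ has a unique minimizer on it. Take a member of the union containing the minimizer, and consider the irreducible complex components of its defining lines and conic. The minimizer lies on at least one component, since the objective has no critical point.

If it lies on two components, it is one of their finitely many intersection points. If it lies on exactly one, that component is a real line or a smooth real conic, and it is locally contained in the set. The minimizer is then a critical point of the objective on this curve. By uniqueness, the objective is not constant on the curve. So its critical points there form a finite intersection of two curves of degree at most two.

All these candidates are found from equations of degree at most four, and we select the best feasible one. ∎

From now on $N$ is as in Lemma 5.1. We want to smooth $V$ on $U$ without leaving the class of formulas. The first tool provides small weights.

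LEMMA 5.2. *Let $R\ge0$ be semialgebraic and locally bounded on an open semialgebraic set $\Omega$. Then there is a $C^1$ function $\delta\colon\Omega\to(0,1]$, computed by arithmetic operations and sign tests, with $R\delta\le1$ and $\|\nabla\delta\|\le1$.*

*Proof.* By the finiteness theorem [4, Theorem 2.7.2], $\Omega=\bigcup_i\bigcap_j\{p_{ij}>0\}$ for finitely many polynomials $p_{ij}$. Set

$$p(\xi)\doteq(1+\|\xi\|^2)^{-k}\sum_i\prod_j\max\{0,p_{ij}(\xi)\}^2,$$

with $k$ so large that $p$ and $\nabla p$ vanish at infinity. For $s>0$, the set $\{p\ge s\}$ is a compact subset of $\Omega$. The supremum of $R$ over it is finite and semialgebraic in $s$, so it grows at most like a power of $1/s$. Hence $R\le Cp^{-l}$ for some $C$ and some integer $l\ge1$. A small multiple of $p^l$ has the required properties. ∎

Let $G(\xi)$ be the convex hull of the gradients $\nabla_\xi\mathcal L$ at the saddle points. This mapping is semialgebraic and upper semicontinuous, with compact convex values.

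LEMMA 5.3. *The set $U$ has a partition into nonempty semialgebraic sets $M_1,\dots,M_s$ such that, for each $i$:*

(a) *$\Omega_i\doteq M_i\cup\dots\cup M_s$ is open;*

(b) *$M_i$ is relatively open in the zero set of a polynomial map $h_i$ whose Jacobian has full row rank on $M_i$ (a map into $\mathbb R^0$ if $M_i$ is open);*

(c) *on an open semialgebraic neighborhood of $M_i$ there is an analytic function $V_i$, given by an algebraic formula of degree $N$, with $V_i=V$ and $\nabla V_i\in G$ on $M_i$.*

*Proof.* Consider the formula of Lemma 5.1. Divide $U$ into finitely many semialgebraic pieces according to the path followed, the operations that are undefined, the degree of each polynomial, and the signs of its derivatives at the selected root.

On a piece, each selected root is a simple root of the last derivative that vanishes there. By Thom's lemma [4], it is the only root of that derivative at which the higher derivatives have the prescribed nonzero signs. This description defines an analytic function of the coefficients on an open set. Thus, on each piece, the selected saddle point agrees with an analytic map $\zeta=(d,\tau,\mu)$ defined on an open semialgebraic superset. This map and, by implicit differentiation, its derivatives are given by algebraic formulas of degree $N$.

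Let $Z$ be semialgebraic and closed in $U$. The singular points of its Zariski closure have smaller dimension than $Z$, as do the relative boundaries of semialgebraic subsets of that closure [4]. Hence, outside a closed subset of smaller dimension, $Z$ is a finite disjoint union of relatively open semialgebraic sets, each lying in one piece and satisfying (b). Starting with $Z=U$, we remove these sets one at a time and repeat with the remainder. Numbering the sets in reverse order gives (a) and (b).

For (c), let $\zeta$ be the analytic map associated with $M_i$, and put

$$\beta(\xi)\doteq J\zeta(\xi)^\top\nabla_\zeta\mathcal L(\xi;\zeta(\xi)).$$

Fix $\xi\in M_i$. As functions of $\xi'\in M_i$, the expression $\mathcal L(\xi;d(\xi'),\tau(\xi'),\mu(\xi))$ has a minimum at $\xi$, and $\mathcal L(\xi;d(\xi),\tau(\xi),\mu(\xi'))$ has a maximum there. Therefore $\beta(\xi)$ is normal to $M_i$. It follows that

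$$V_i\doteq\mathcal L(\,\cdot\,;\zeta(\cdot))-\big\langle(Jh_iJh_i^\top)^{-1}Jh_i\,\beta,\ h_i\big\rangle$$

has value $V$ and gradient $\nabla_\xi\mathcal L\in G$ on $M_i$. ∎

PROPOSITION 5.4. *There is a formula $W$ of degree $N$ that satisfies $|W-V|\le\tau^2$ for all $\xi$ with $c>0$, is of class $C^1$ on $U$, and satisfies on $U$*

$$\|\nabla_qW\|<2\tau,\qquad\|\nabla_JW\|<2c\tau,\qquad\tfrac12c^2\tau<\|q+J^\top\nabla_uW\|_\infty<2c^2\tau.\tag{5.2}$$

*Proof.* Outside $U$ we put $W\doteq V$. The $(q,u,J)$-components of $\nabla_\xi\mathcal L$ are $(d,-c\mu,-c\mu d^\top)$, where $\|d\|\le\tau$ and $\|\mu\|\le\sqrt2$. The optimal $\mu$ form a convex set. By (5.1), every element of $G(\xi)$ therefore satisfies the inequalities (5.2) when $\xi\in U$.

By upper semicontinuity and Lemma 5.2, there is a continuous semialgebraic function $\varepsilon$ on $U$, with $0<\varepsilon\le\tau^2$, such that (5.2) holds for every vector within distance $2\varepsilon(\xi)$ of

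$$\hat G(\xi)\doteq\operatorname{conv}\bigcup\{G(\xi'):\xi'\in U,\ \|\xi'-\xi\|\le\varepsilon(\xi)\}.$$

Indeed, the supremum of the suitable radii is semialgebraic and locally bounded away from zero.

By Lemma 5.3, each $M_i$ has an open semialgebraic neighborhood $O_i\subset\Omega_i$ on which $V_i$ is analytic, $h_i$ vanishes only on $M_i$, and

$$|V_i-V|\le\varepsilon,\qquad\operatorname{dist}(\nabla V_i,\hat G)\le\varepsilon,\qquad|V_i-V|\le\operatorname{dist}(\cdot,M_l)\quad(l<i).\tag{5.3}$$

Put $\theta_i\doteq\operatorname{dist}(\cdot,M_i)+|V_i-V|$. Since $V$ is locally Lipschitz and $h_i$ is a submersion along $M_i$, the ratio $\theta_i/\|h_i\|$, taken as $0$ on $M_i$, is locally bounded on $O_i$.

Let $T_i$ be the set of points that are strictly closer to $M_i$ than to the complement of $O_i$. Because $M_i$ is closed in $\Omega_i$, the closure of $T_i$ in $\Omega_i$ lies in $O_i$. Lemma 5.2 thus gives a weight $\delta_i$ on $\Omega_i$ such that $\delta_i<\|h_i\|$ on the boundary of $T_i$ in $\Omega_i$, and

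$$2(2+\|Jh_i\|)\,\theta_i\,\delta_i\le\varepsilon\|h_i\|/s^2\quad\text{on }T_i.\tag{5.4}$$

Take a piecewise polynomial $C^1$ function $\psi\colon\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $|\psi'|\le2$. Define

$$\chi_i\doteq\psi\big(\delta_i\log(1/\|h_i\|)\big)\quad\text{on }T_i\setminus M_i,$$

with $\chi_i\doteq1$ on $M_i$ and $\chi_i\doteq0$ outside $T_i$. This function equals $1$ near $M_i$. It is nonzero only where $\|h_i\|<e^{-1/\delta_i}\le\delta_i^2$, so it vanishes near the boundary of $T_i$ in $\Omega_i$. Hence it is $C^1$ on $\Omega_i$.

Where $\nabla\chi_i\ne0$, we have $\log(1/\|h_i\|)\le2/\delta_i$, and thus

$$\|h_i\|\,\|\nabla\chi_i\|\le2\big(2\|h_i\|/\delta_i+\delta_i\|Jh_i\|\big)\le2(2+\|Jh_i\|)\delta_i.$$

Together with (5.4), this yields

$$\theta_i\|\nabla\chi_i\|\le\varepsilon/s^2\quad\text{on }T_i.\tag{5.5}$$

The functions $\pi_i\doteq\chi_i\prod_{l<i}(1-\chi_l)$ sum to $1$. They are $C^1$ on all of $U$, because $\pi_i$ vanishes near $M_l$ for $l<i$. Define

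$$W\doteq\sum_{i=1}^s\pi_iV_i\quad\text{on }U.$$

Membership in a semialgebraic set is decided by sign tests, so $W$ is a formula of degree $N$. It is $C^1$ on $U$, and $|W-V|\le\varepsilon$ by (5.3). Moreover,

$$\nabla W=\sum_i\pi_i\nabla V_i+\sum_i(V_i-V)\nabla\pi_i,$$

where only indices with $\xi\in T_i$ contribute.

The first sum is within $\varepsilon$ of the convex set $\hat G$. In the second sum, $\|\nabla\pi_i\|\le\sum_{l\le i}\|\nabla\chi_l\|$. By (5.3), $|V_i-V|\le\theta_l$ whenever $l\le i$ and $\nabla\chi_l\ne0$. So (5.5) bounds the norm of the second sum by $\varepsilon$. Thus $\nabla W$ is within $2\varepsilon$ of $\hat G$, and (5.2) follows. ∎

Our penalty formula is

$$w_c(x)\doteq f(x)+W\big(c,\nabla f(x),g(x),Jg(x)\big).\tag{5.6}$$

## 6. Exactness results

In this section $f$ and $g$ are of class $C^2$. For fixed $c$, let $\tau(x)$ and $v_c(x)$ denote $\tau(\xi)$ and $f(x)+V(\xi)$ at $\xi=(c,\nabla f(x),g(x),Jg(x))$. Thus $v_c(x)$ is the minimum over $d$ of

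$$m_x(d)\doteq f(x)+\langle\nabla f(x),d\rangle+c\,\alpha(g(x)+Jg(x)d)+\frac{c^2}2\|d\|_1^2,$$

and every minimizer has $\|d\|_1=\tau(x)$. We compare $w_c$ with the nondifferentiable penalty function $\phi_c\doteq f+c\,\alpha\circ g$. If $\tau(x)=0$, then (5.1) shows that the vector $\lambda=c\mu\in\mathcal K$ obtained from a saddle point satisfies

$$\nabla_xL(x,\lambda)=0,\qquad L(x,\lambda)=\phi_c(x)=w_c(x).\tag{6.1}$$

PROPOSITION 6.1. *For every $c>0$, the function* (5.6) *is continuously differentiable on $\mathbb R^n$, and $\tau(x)=0$ implies $\nabla w_c(x)=0$. On any bounded set, the converse implication holds for all large $c$.*

*Proof.* On the open set where $\tau>0$, the function $w_c$ is $C^1$. The chain rule and (5.2) give

$$\big\|\nabla w_c(x)-\big(\nabla f(x)+Jg(x)^\top\nabla_uW\big)\big\|\le M(x)(1+c)\tau(x),$$

where $M$ is continuous and independent of $c$. By the last part of (5.2), $\nabla w_c=O(\tau)$ locally. For the same reason, on a bounded set and for large $c$, we have $\nabla w_c\ne0$ wherever $\tau>0$.

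Now let $\tau(\hat x)=0$, and take $\lambda$ from (6.1). For $x$ near $\hat x$ and every $d$,

$$m_x(d)\ge L(x,\lambda)+\langle\nabla_xL(x,\lambda),d\rangle+\frac{c^2}2\|d\|_1^2\ge w_c(\hat x)-C\|x-\hat x\|^2+\frac{c^2}4\|d\|_1^2,$$

with $C$ independent of $x$ and $d$. Taylor's theorem also gives $m_x(\hat x-x)\le w_c(\hat x)+C\|x-\hat x\|^2$.

Hence $\tau(x)^2$ and $v_c(x)-w_c(\hat x)$ are both $O(\|x-\hat x\|^2)$. Since $|w_c-v_c|\le\tau^2$, it follows that $\nabla w_c(\hat x)=0$. The estimate $\nabla w_c=O(\tau)$ then gives continuity of the gradient at $\hat x$. ∎

We say that the constraints have the *error bound property* if each feasible point has a neighborhood on which $\operatorname{dist}(x,X)\le\kappa\,\alpha(g(x))$ for some $\kappa$. Robinson's condition implies this property [5, Theorem 2.87]. The implication also holds for systems with equality constraints, which may then be written as pairs of one-dimensional blocks.

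THEOREM 6.2. *Suppose that the error bound property holds and that $\mathcal G$ is nonempty and contained in an open ball $B$. Then there are $\hat c,\rho>0$ such that, for $c\ge\hat c$, the function* (5.6) *has the following properties:*

(a) *$\operatorname{argmin}_Bw_c=\mathcal G$.*

(b) *Every stationary point $x\in B$ of $w_c$ with $\operatorname{dist}(x,X)<\rho$ is a KKT point of* (SOCP). *If it is a local minimizer of $w_c$, it is also a local solution.*

(c) *Every KKT point with a multiplier satisfying $\langle e,\lambda\rangle\le c$ is stationary for $w_c$.*

*Proof.* Let $B'$ be the closed ball with the same center as $B$ and radius larger by one. By compactness, $\operatorname{dist}(x,X)\le C\alpha(g(x))$ on $B'$. Here and below, $C$ is a sufficiently large constant independent of $c\ge1$. Let $f^*$ be the optimal value. Since $f$ is Lipschitz on bounded sets, for large $c$ we have

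$$\phi_c(x)\ge f^*+\alpha(g(x))\quad\text{on }B'.\tag{6.2}$$

Let $x\in B$, and let $d$ minimize $m_x$. By (5.1), $\tau(x)\le C/c$, so $x+d\in B'$ for large $c$. Taylor's theorem and (5.1) give

$$\phi_c(x+d)+\Big(\frac{c^2}2-Cc\Big)\tau(x)^2\le v_c(x)\le\phi_c(x)-\frac{c^2}2\tau(x)^2.$$

Therefore, for large $c$,

$$\phi_c(x+d)+\tau(x)^2\le w_c(x)\le\phi_c(x)\quad\text{on }B.\tag{6.3}$$

(a) By (6.2) and (6.3), $w_c\ge f^*$ on $B$, with equality on $\mathcal G$. Conversely, $w_c(x)=f^*$ forces $\tau(x)=0$, then $\alpha(g(x))=0$, and finally $f(x)=f^*$.

(b) By Proposition 6.1, $\tau(x)=0$. Take $\lambda$ from (6.1), let $\bar x$ be a nearest feasible point, and put $\theta\doteq\|\bar x-x\|$. Then

$$f(x)+C\theta\ge f(\bar x)\ge L(\bar x,\lambda)\ge\phi_c(x)-Cc\theta^2\ge f(x)+\frac cC\theta-Cc\theta^2.$$

For $c\ge2C^2$, this implies $\theta=0$ or $\theta\ge\rho\doteq1/(2C^2)$. So $x$ is feasible, and (6.1) gives the KKT conditions.

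If $x$ is a local minimizer of $w_c$, then (6.3) yields $f(x)=w_c(x)\le w_c(x')\le f(x')$ for all feasible $x'$ near $x$.

(c) At such a point, $(0,0,\lambda/c)$ is a saddle point of $\mathcal L$. Hence $\tau(x)=0$, and Proposition 6.1 applies. ∎

The two halves of the paper now combine into the main result.

THEOREM 6.3. (a) *For $n\ge4$, an elementary penalty formula that is weakly exact on $\mathcal R(n,\mathcal K)$ exists if and only if at most one block of $\mathcal K$ has dimension three or more.*

(b) *For $\mathcal K=(\mathcal K^3)^\nu$, with $\nu\ge3$ and $n=2\nu+1$, the least degree of a penalty formula that is weakly exact on $\mathcal R(n,\mathcal K)$ lies between $2^\nu$ and $2^{C\nu}$, where $C$ is an absolute constant.*

*Proof.* By Proposition 6.1 and Theorem 6.2(a), the formula (5.6) is weakly exact on $\mathcal R(n,\mathcal K)$. Its degree is given by Lemma 5.1. The lower bounds are Theorems 4.1 and 4.2. ∎

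## 6. Conclusions

A continuously differentiable penalty formula that is exact throughout $\mathcal R(n,\mathcal K)$ must compute, in a limit, optimal values of linear programs over $\mathcal K$. Hence, with two nonpolyhedral cones and at least four variables, no elementary change of the multipliers estimate or of the augmented Lagrangian in [15] can replace nondegeneracy by Robinson's condition. With at most one such cone an elementary formula exists. Even for nonlinear programming, however, rational formulas of bounded depth and polynomial width are excluded.

Our test problems are $C^\infty$ but not analytic, and their solutions are not isolated. The negative results do not cover formulas restricted to analytic or convex data, or to problems satisfying a second-order sufficient condition. Nor do they cover primal-dual merit functions, or formulas that evaluate the data at additional points. Finally, for $\mathcal K^3\times\mathcal K^3$, the multiplier set at the origin in our test problems has dimension three. We do not know whether elementary formulas exist for arbitrarily many cones when nondegeneracy fails by at most two dimensions.
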